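# Sharp Bounds for the Nyström Method under Partial Incoherence with Application to Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $N\times N$ kernel matrix with a $p$-power law spectrum and incoherent eigenvectors, Jin et al. (2011) place the spectral error of the Nyström method between $N/m^{p}$ and $\widetilde O(N/m^{p-1})$, where $m$ is the number of uniformly sampled columns. We show that how far the upper bound can be improved depends on the number $r$ of leading eigenvectors that are incoherent, and we determine this dependence up to constants. For $r=m$, the worst-case error of the Nyström method is $\Theta(N/m^{p^2/(p+1)})$, while the best reconstruction from the same columns has error $\Theta(N/m^{2p^2/(2p+1)})$. The Nyström method is therefore polynomially suboptimal, and no method attains the exponent $p$. Both lower bounds come from one example, a cluster kernel in which a single cluster is replaced by a Ramanujan graph. The same example gives the optimal number of uniformly sampled support vectors for least squares classification, and shows that the Nyström classifier can need polynomially more.

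## 1. Introduction

The Nyström method replaces a large kernel matrix $K$ by a low rank matrix $\widetilde K$ built from a few of its columns (Williams and Seeger, 2001; Drineas and Mahoney, 2005). Its success with uniform sampling is usually explained by fast eigenvalue decay together with incoherent eigenvectors (Talwalkar and Rostamizadeh, 2010; Gittens, 2011; Jin et al., 2011). We first recall what is known about this explanation.

Suppose the eigenvalues of $K$ satisfy $\lambda_j\le Nj^{-p}$ and all $N$ eigenvectors have entries of size $O(N^{-1/2})$. Jin et al. (2011) prove that $m$ sampled columns give
$$\|K-\widetilde K\|_2\le \widetilde O\left(N/m^{p-1}\right).\tag{1}$$
They also state a lower bound $\Omega(N/m^p)$ and point out the gap. Under the same assumption, the analyses of Bach (2013) and Rudi et al. (2015) close this gap up to logarithms, in favor of the exponent $p$.

The weakness of that conclusion is that it constrains every eigenvector. For a strictly positive definite kernel, a single repeated point $x_i=x_j$ creates the eigenvector $(e_i-e_j)/\sqrt2$ and violates the assumption. Most coherence analyses assume only that the leading eigenvectors are incoherent. If the first $k$ are, and $m=\Omega(k\ln k)$, then Gittens and Mahoney (2016) give
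$$\|K-\widetilde K\|_2\le\lambda_{k+1}+O\left(\frac{k\ln k}{m}\right)\sum_{j>k}\lambda_j .$$
For $p\ge2$, the best choice of $k$ returns (1). The lower bounds of Wang and Zhang (2013) and Krieg and Vybíral (2023) scale as an eigenvalue tail sum divided by $m$, which under a power law is only $N/m^p$. To our knowledge, the whole gap between $p-1$ and $p$ has remained open in this setting.

We close the gap, both for the Nyström method and for arbitrary reconstructions from the sampled columns. Suppose the first $r$ eigenvectors are incoherent, and let $k\le r$. We prove that the number of columns needed for an error $O(Nk^{-p})$ is
$$\Theta\left(k\ln k+\frac{k^{p+1}}{r^{p-1}}\right)\ \text{for the Nyström method},\qquad \Theta\left(k\ln k+\frac{k^{2p+1}}{r^{2p-1}}\right)\ \text{for the best method}.$$
For $r=m$, the resulting error exponents are the two middle terms of
$$p-1<\frac{p^2}{p+1}<\frac{2p^2}{2p+1}<p .$$
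To reach the exponent $p$, the Nyström method needs about $m^{p/(p-1)}$ incoherent eigenvectors, far more than the rank of its output.

Our second result concerns the kernel classifier of Jin et al. (2011). They show that it attains excess risk $O(N^{-p/(p+1)})$ with about $N^{2p/(p^2-1)}$ support vectors. We determine the optimal number for the square loss on a fixed design, for $p\ge2$. It is $\Theta(N^{2/(p+1)})$ when $r=N^{1/(p+1)}$. As $r$ grows, it falls polynomially faster than the number that their classifier needs.

## 2. Notations and Background

Let $K=[\kappa(x_i,x_j)]_{N\times N}=\sum_j\lambda_jv_jv_j^\top$, with $\lambda_1\ge\dots\ge\lambda_N\ge0$ and orthonormal $v_j$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. We fix $p>1$ and $\mu\ge2$. The positive constants $c$ and $C$ depend only on $p$ and $\mu$, and may change from line to line.

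Let $\mathcal K_r$ be the set of kernel matrices that have an eigendecomposition with
$$\lambda_j\le Nj^{-p}\quad\text{for all }j,\qquad \|v_j\|_\infty\le\mu/\sqrt N\quad\text{for }j\le r .$$
Repeated eigenvalues are allowed. The hypothesis behind (1) is the case $r=N$.

The sample consists of independent uniform indices $i_1,\dots,i_m\in[N]$. Let $K_b\in\mathbb R^{N\times m}$ contain the sampled columns, and let $\widehat K$ be the sampled principal submatrix. The Nyström approximation is $\widetilde K=K_b\widehat K^\dagger K_b^\top$, and it satisfies $0\preceq\widetilde K\preceq K$. A *column method* is any rule, possibly randomized, that computes an $N\times N$ matrix from the sampled indices, $K_b$, and the diagonal of $K$.

Let $\Pi\in\mathbb R^{m\times N}$ have rows $\sqrt{N/m}\,e_{i_t}^\top$, so that $\mathrm E\,\Pi^\top\Pi=I$. In this notation, Proposition 1 of Jin et al. (2011) reads
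$$\|K-\widetilde K\|_2=\max_{\|u\|_2\le1}\ \min_{z\in\mathbb R^m}\|K^{1/2}(u-\Pi^\top z)\|_2^2 .\tag{2}$$
Proofs that do not appear in the main text are in the appendix.

## 3. Approximation Error under Partial Incoherence

For $q\in\{p,2p\}$, define
$$m_q(k,r)=k\ln k+\frac{k^{q+1}}{r^{q-1}} .$$
Our main result is the following lower bound.

**Theorem 1.** *Let $2\le k\le r$, and let $N\ge4kr$ be a power of two.*

*(i) If $m\le c\,m_p(k,r)$, there is a $K\in\mathcal K_r$ such that $\|K-\widetilde K\|_2\ge cNk^{-p}$ with probability at least $0.9$.*

*(ii) If $m\le c\,m_{2p}(k,r)$, then for every column method there is a $K\in\mathcal K_r$ on which its spectral error is at least $cNk^{-p}$ with probability at least $0.45$.*

*For $p\ge2$, these matrices also satisfy $K_{ii}\le1$ for all $i$.*

Both parts are tight.

**Theorem 2.** *Let $2\le k\le r\le N$ and $K\in\mathcal K_r$.*

*(i) If $m\ge Cm_p(k,r)$, then $\|K-\widetilde K\|_2\le CNk^{-p}$ with probability at least $0.9$.*

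*(ii) If $m\ge Cm_{2p}(k,r)$, then the matrix $K^\sharp$ defined in (6), which uses $2m$ sampled columns, satisfies $\|K-K^\sharp\|_2\le CNk^{-p}$ with probability at least $0.9$.*

Define the *worst-case error* of a method as the smallest bound on its spectral error that holds with probability at least $3/4$ for each $K\in\mathcal K_r$.

**Corollary 3.** *Let $C\le m\le r$, and let $N\ge4mr$ be a power of two. The worst-case error with $m$ columns is*
$$\Theta\left(N\Big(\frac{\ln m}{m}\Big)^p+\frac{N}{(m\,r^{q-1})^{p/(q+1)}}\right),$$
*where $q=p$ for the Nyström method and $q=2p$ for the best column method.*

**Remark.** Taking $r=m$ gives the exponents $p^2/(p+1)$ and $2p^2/(2p+1)$. Up to logarithms, the rate $N/m^p$ requires $r\ge m^{p/(p-1)}$ for the Nyström method and $r\ge m^{2p/(2p-1)}$ for the best method.

### 3.1 Lower Bound using Ramanujan Graphs

An expander is a sparse matrix that is spectrally close to a constant matrix. If we replace one constant block of a cluster kernel by an expander, the leading eigenvectors stay the same, but each column of that block reveals very few rows. We use the following result.

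**Theorem 4** (Marcus et al., 2015). *For $\Delta\ge3$, every $\Delta$-regular bipartite graph has a 2-lift whose new adjacency eigenvalues all have absolute value at most $2\sqrt{\Delta-1}$.*

**Corollary 5.** *Let $s$ and $\Delta\ge4$ be powers of two. There is a symmetric $A\in\mathbb R^{s\times s}$ with at most $2\Delta$ nonzero entries in each column, such that $A\mathbf 1=\Delta\mathbf 1$ and all eigenvalues of $A$ on $\mathbf 1^\perp$ lie in $[-2\sqrt\Delta,2\sqrt\Delta]$.*

*Proof.* If $\Delta\ge s$, take $A=(\Delta/s)\mathbf 1\mathbf 1^\top$. Otherwise, start from the complete bipartite graph of degree $\Delta$ and apply Theorem 4 until each side has $s$ vertices. The biadjacency matrix $A_0$ has row and column sums $\Delta$, and norm at most $2\sqrt\Delta$ on $\mathbf 1^\perp$. Take $A=(A_0+A_0^\top)/2$. ∎

We now build the example. Let $N,b,b',s$ be powers of two with
$$r\le s<2r,\qquad 2b\le s,\qquad b\le b'\le s,\qquad 4bs\le N .\tag{3}$$
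Put
$$\nu_t=N(4t)^{-p},\qquad \rho=\nu_b/\nu_s=(s/b)^p\ge2,\qquad L=N/(4b).$$
Let $J_n=\mathbf 1\mathbf 1^\top/n$ be the projection onto the constant vectors of $\mathbb R^n$. The matrix $G_t=\nu_t\,I_t\otimes J_{N/(4t)}$ has order $N/4$ and consists of $t$ constant diagonal blocks. We start from the cluster kernel
$$G_b\oplus G_{b'}\oplus G_s\oplus 0_{N/4}.$$
The summand $G_{b'}$ plays a role only in Section 4.

Choose a power of two $\Delta\in[36\rho^2,72\rho^2)$, take $A$ from Corollary 5, and set
$$M=\frac{\nu_b}{\Delta+4\sqrt\Delta}\left(A+4\sqrt\Delta\,I\right).$$
Then $M\mathbf 1=\nu_b\mathbf 1$. The other eigenvalues of $M$ lie between $2\nu_b/(\sqrt\Delta+4)$ and $6\nu_b/(\sqrt\Delta+4)$. Since $6\rho\le\sqrt\Delta+4\le12\rho$,
$$\text{the eigenvalues of }M\text{ on }\mathbf 1^\perp\text{ lie in }[\nu_s/6,\ \nu_s].\tag{4}$$
Our matrix $K$ is obtained by replacing the first block $\nu_bJ_L$ of $G_b$ with $M\otimes J_{L/s}$. We call this the *planted block*, and we write $u$ for its indicator vector normalized to unit length. Each of the $s$ vertices of the graph accounts for $L/s$ indices of this block.

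**Proposition 6.** *We have $K\in\mathcal K_r$. If $p\ge2$, then $K_{ii}\le1$ for all $i$.*

*Proof.* In decreasing order, the nonzero eigenvalues are $\nu_b$ ($b$ times), $\nu_{b'}$ ($b'$ times), $\nu_s$ ($s$ times), and the $s-1$ values in (4). These groups end at positions at most $b$, $2b'$, $3s$ and $4s$. Hence $\lambda_j\le Nj^{-p}$.

Within each of the first three quarters of $K$, the block indicators are eigenvectors with a common eigenvalue. Combining them with a Hadamard matrix gives orthonormal eigenvectors with entries in $\{0,\pm2/\sqrt N\}$. This accounts for the first $b+b'+s\ge r$ eigenvectors.

The diagonal entries of $G_t$ equal $(4t)^{1-p}\le1$. Since $M\preceq\nu_bJ_s+\nu_sI$, those of the planted block are at most
$$(\nu_b+s\nu_s)/L=(4b)^{1-p}+b(4s)^{1-p},$$
which is less than $1$ for $p\ge2$. ∎

Call a block *half hidden* if it has a subset $U$, containing exactly half of its indices, such that $K_{ij}=0$ for every $i\in U$ and every sampled $j$.

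**Proposition 7.** *Each of the following holds with probability at least $0.9$.*

*(a) We have $u^\top\widetilde Ku\le15\rho m\nu_b/(bs)$, and the restriction of $\widetilde K$ to the planted block has norm at most $15\rho m\nu_b/(bs)+\nu_s$.*

*(b) If $m\le bs/(725\rho^2)$, the planted block is half hidden.*

*(c) If $m\le b\ln(2b)/15$, one of the $b$ blocks in the first quarter contains no sampled index.*

*Proof.* Let $S\subseteq[s]$ be the set of vertices that the sample hits in the planted block. We have $\mathrm E|S|\le m/(4b)$, so $|S|\le2.5m/b$ with probability at least $0.9$. We prove (a) and (b) on this event.

(a) The Nyström approximation of a block diagonal matrix is computed block by block. On the planted block it equals $\widetilde M\otimes J_{L/s}$, where $\widetilde M=M_{*,S}M_{S,S}^{-1}M_{S,*}$. By (4), $M_{S,S}\succeq(\nu_s/6)I$. Therefore
$$u^\top\widetilde Ku=\frac{\nu_b^2}{s}\,\mathbf 1^\top M_{S,S}^{-1}\mathbf 1\le\frac{6\rho\,\nu_b|S|}{s}\le\frac{15\rho m\nu_b}{bs}.$$
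For any $X\succeq0$ and any orthogonal projection $Q$, we can write $X=X^{1/2}QX^{1/2}+X^{1/2}(I-Q)X^{1/2}$. This gives
$$\|X\|_2\le\|QXQ\|_2+\|(I-Q)X(I-Q)\|_2 .$$
Take $X=\widetilde M\preceq M$ and $Q=J_s$. The second claim then follows from (4).

(b) Each column of $M$ has at most $2\Delta+1\le145\rho^2$ nonzero entries. So at most $145\rho^2|S|\le s/2$ rows of $M_{*,S}$ are nonzero. Columns sampled in other blocks vanish on the planted block.

(c) This is the coupon collector bound. A given block is missed with probability $(1-\frac1{4b})^m\ge e^{-m/(2b)}\ge(2b)^{-1/30}$. Occupancy numbers are negatively associated (Dubhashi and Ranjan, 1998), so all $b$ blocks are hit with probability at most $(1-(2b)^{-1/30})^b$. For $b\le10$, this is at most $1-20^{-1/30}<0.1$. For $b\ge11$, it is at most $e^{-\sqrt{b/2}}<0.1$. ∎

*Proof of Theorem 1.* Choose powers of two $s\in[r,2r)$ and $b=b'\in(k/4,k/2]$. Then (3) holds, $\nu_b\ge cNk^{-p}$, and
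$$b\ln(2b)\ge ck\ln k,\qquad \frac{bs}{\rho}\ge c\,\frac{k^{p+1}}{r^{p-1}},\qquad \frac{bs}{\rho^2}\ge c\,\frac{k^{2p+1}}{r^{2p-1}} .$$

(i) If the constant in the theorem is small enough, then $m\le bs/(30\rho)$ or $m\le b\ln(2b)/15$. In the first case, Proposition 7(a) gives $u^\top(K-\widetilde K)u\ge\nu_b/2$. In the second case, Proposition 7(c) gives a block of norm $\nu_b$ on which $\widetilde K$ vanishes.

(ii) In the same way, part (b) or part (c) of Proposition 7 applies. So with probability at least $0.9$, some block in the first quarter is half hidden. Fix such a sample. Let $U$ be the hidden half, and let $u'$ be the normalized indicator of the block. Let $F$ be the diagonal matrix with entries $-1$ on $U$ and $1$ elsewhere.

The diagonal of $K$ is positive on $U$, so no index of $U$ is sampled. Hence $K$ and $FKF$ have the same sampled columns and the same diagonal. The vector $Fu'$ is supported on the block and is orthogonal to $u'$, so
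$$\|K-FKF\|_2\ge u'^\top Ku'-(Fu')^\top K(Fu')\ge\nu_b-\nu_s\ge\nu_b/2 .$$

Now run the method on $DKD$, where $D$ is a uniformly random diagonal sign matrix, independent of the sample. Every such matrix lies in $\mathcal K_r$ and has the same diagonal as $K$. For the fixed sample, the signs $D$ and $DF$ are equally likely and give the method the same input. The two corresponding matrices are at distance at least $\nu_b/2$. The error is therefore at least $\nu_b/4$ with conditional probability at least $1/2$. Averaging over the sample gives probability at least $0.45$, and some fixed $D$ attains this. ∎

**Remark.** Parts (a) and (b) of Proposition 7 use only the expected number of samples in the planted block. The polynomial terms in Theorem 1 thus persist for sampling without replacement and for sampling by rank-$r$ leverage scores. Also, any matrix whose range lies in the span of the sampled columns has zero rows on $U$, so its error is at least $\nu_b/\sqrt2$. Part (ii) therefore also applies to the modified Nyström method of Wang and Zhang (2013), although that method reads all of $K$.

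### 3.2 Upper Bound using Bounded Coefficients

A few sampled rows may carry very large entries of the eigenvectors beyond the first $r$. We limit their influence by bounding the weight of every sampled column. Write
$$K=H+T,\qquad H=\sum_{j\le r}\lambda_jv_jv_j^\top,\qquad \eta=Nk^{-p},\qquad P=H(H+\eta I)^{-1}.$$
The power law and $k\le r$ give
$$\|T\|_2\le\eta,\qquad \operatorname{tr}T\le CNr^{1-p},\qquad \|T\|_F^2\le N^2r^{1-2p}.\tag{5}$$
Let $\alpha=\sqrt{k/m}$ and $\beta=2\mu\sqrt{p/(p-1)}$, and define
$$\mathcal W=\{w\in\mathbb R^m:\|w\|_2\le1,\ \|w\|_\infty\le\alpha\},$$
$$\mathcal Z=\{Z\in\mathbb R^{m\times N}:\|Z\|_2\le\beta,\ \text{every row of }Z\text{ has norm at most }\beta\alpha\}.$$
For a matrix $Y$ with $m$ rows, put $|Y|_{\mathcal W}=\max_{w\in\mathcal W}\|Y^\top w\|_2\le\|Y\|_2$. Each $Z\in\mathcal Z$ maps the unit ball into $\beta\mathcal W$, so $\|Z^\top Y\|_2\le\beta|Y|_{\mathcal W}$.

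Our estimator takes two independent samples $\Pi_1$ and $\Pi_2$, as does the skeleton decomposition of Chiu and Demanet (2013). It expands $K$ in the first sample and fits the coefficients on the second:
$$K^\sharp=K\Pi_1^\top Z^\sharp,\qquad Z^\sharp\in\arg\min_{Z\in\mathcal Z}\ \big|\Pi_2K-\Pi_2K\Pi_1^\top Z\big|_{\mathcal W}.\tag{6}$$
This is a convex problem. Since $K$ is symmetric, it involves only the sampled columns.

We need two lemmas. The first treats $H$ by the usual ridge regression argument (Bach, 2013; Rudi et al., 2015), while keeping track of the size of each coefficient.

**Lemma 8.** *If $m\ge Ck\ln k$, then the following holds with probability at least $0.99$. We have $\|\Pi P^{1/2}\|_2\le3/2$, and there is a $W\in\mathcal Z$ such that $R=I-\Pi^\top W$ satisfies*
$$\|H^{1/2}R\|_2\le2\sqrt\eta,\qquad HR=\eta P^{1/2}B^{-1}P^{1/2},$$
*where $B$ is symmetric and $\|B^{-1}\|_2\le2$.*

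The second treats $T$ and requires no incoherence. Its proof adapts the truncation and contraction technique of heavy-tailed mean estimation (Lugosi and Mendelson, 2019).

**Lemma 9.** *For a fixed matrix $X$ with $N$ rows and a compact subset $\mathcal V$ of the unit ball,*
$$\mathrm E\max_{w\in\mathcal W,\ v\in\mathcal V}w^\top\Pi Xv\ \le\ \max_{v\in\mathcal V}\|Xv\|_2+2\alpha\|X\|_F .$$
*In particular, $\mathrm E|\Pi X|_{\mathcal W}\le\|X\|_2+2\alpha\|X\|_F$.*

*Proof of Theorem 2.* (i) By (5) and the assumption on $m$, we have $\alpha^2\operatorname{tr}T\le C\eta$. Lemma 9 and Markov's inequality give $|\Pi T^{1/2}|_{\mathcal W}\le C\sqrt\eta$ with probability at least $0.99$. On the event of Lemma 8, take $z=Wu$ in (2). Then
$$\|K-\widetilde K\|_2\le\|H^{1/2}R\|_2^2+\|T^{1/2}R\|_2^2\le4\eta+\left(\sqrt\eta+\beta|\Pi T^{1/2}|_{\mathcal W}\right)^2\le C\eta .$$

(ii) Now the assumption on $m$ gives $\alpha\|T\|_F\le\eta$. Define
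$$\Xi=\|T\|_2+|\Pi_1T|_{\mathcal W}+|\Pi_2T|_{\mathcal W}+\max_{w,w'\in\mathcal W}w^\top\Pi_2T\Pi_1^\top w' .$$
By Lemma 9, each of the two middle terms has expectation at most $3\eta$. For the last term, condition on $\Pi_1$ and apply Lemma 9 with $X=T\Pi_1^\top$ and $\mathcal V=\mathcal W$. Its expectation is at most
$$\mathrm E|\Pi_1T|_{\mathcal W}+2\alpha\,\mathrm E\|\Pi_1T\|_F\le5\eta .$$
So with probability at least $0.9$, we have $\Xi\le C\eta$ and Lemma 8 holds for both samples. Denote its matrices by $W_1,R_1,B_1$ and $W_2,R_2,B_2$.

For every $Z\in\mathcal Z$, the matrix $R_Z=I-\Pi_1^\top Z$ satisfies
$$\|TR_Z\|_2\le\beta\Xi,\qquad |\Pi_2TR_Z|_{\mathcal W}\le\beta\Xi,\qquad \|P^{1/2}R_Z\|_2\le1+2\beta .\tag{7}$$
The objective in (6) is $|\Pi_2KR_Z|_{\mathcal W}$, and $W_1$ is feasible. Writing $R^\sharp=R_{Z^\sharp}$, we obtain
$$|\Pi_2KR^\sharp|_{\mathcal W}\le\|\Pi_2HR_1\|_2+|\Pi_2TR_1|_{\mathcal W}\le3\eta+\beta\Xi .\tag{8}$$
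Since $I=W_2^\top\Pi_2+R_2^\top$,
$$K-K^\sharp=KR^\sharp=W_2^\top\Pi_2KR^\sharp+R_2^\top HR^\sharp+TR^\sharp-W_2^\top\Pi_2TR^\sharp .$$
By (8), the first term has norm at most $\beta(3\eta+\beta\Xi)$. The second equals $\eta P^{1/2}B_2^{-1}P^{1/2}R^\sharp$, so by (7) its norm is at most $2\eta(1+2\beta)$. Again by (7), the last two have norms at most $\beta\Xi$ and $\beta^2\Xi$. The total is at most $C\eta$. ∎

## 4. Application to Kernel Classification

Incoherence is a property of the matrix $K$, so we keep the points $x_1,\dots,x_N$ fixed, as in Bach (2013). The labels $y_i\in\{-1,+1\}$ are independent of one another and of the sampled indices. Their means are $f^*(x_i)$, where $f^*$ lies in the unit ball of the reproducing kernel Hilbert space $\mathcal H_\kappa$. For the loss $\ell(z)=(1-z)^2$, the excess risk is
$$\Lambda(f)=\frac1N\sum_{i=1}^N\left(f(x_i)-f^*(x_i)\right)^2 .$$

Let $\mathcal H_a=\operatorname{span}(\kappa(x_{i_1},\cdot),\dots,\kappa(x_{i_m},\cdot))$ be the space of classifiers supported on the sample. The Nyström classifier of Jin et al. (2011) solves
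$$\min_{f\in\mathcal H_a}\ \frac\lambda2\|f\|_{\mathcal H_\kappa}^2+\frac1N\sum_{i=1}^N\ell(y_if(x_i)).\tag{9}$$
We compare it with a classifier that constrains the coefficients instead. With $k=\lceil N^{1/(p+1)}\rceil$ and $f_z=\sum_tz_t\kappa(x_{i_t},\cdot)$, this classifier solves
$$\min_{z\in\mathbb R^m}\ \frac1N\sum_{i=1}^N\ell(y_if_z(x_i))\quad\text{subject to}\quad\|z\|_2\le\beta\sqrt{\frac{k^p}{m}},\quad\|z\|_\infty\le\frac{\beta\sqrt{k^{p+1}}}{m}.\tag{10}$$
Both problems use only $K_b$. Controlling the Euclidean norm of the coefficients goes back at least to Lee and Mangasarian (2001). The coordinatewise constraint comes from Section 3.2.

Let $N\to\infty$ through powers of two. We say that $m=m(N)$ support vectors *suffice* for a procedure if there is a constant $C_0$ with the following property. For all large $N$, all $K\in\mathcal K_r$ with $K_{ii}\le1$, and all $f^*$, the output $f$ satisfies
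$$\mathrm E_y\Lambda(f)\le C_0N^{-p/(p+1)}$$
with probability at least $1/2$ over the sample.

**Theorem 10.** *Let $p\ge2$, $k=\lceil N^{1/(p+1)}\rceil$ and $r=\lceil k^\theta\rceil$, where $1\le\theta<2p/(2p-1)$.*

*(i) For the classifier (9), any $m\ge Ck^{p+1}/r^{p-1}$ suffices. No $m=o(k^{p+1}/r^{p-1})$ suffices, even if $\lambda$ is chosen as a function of $K$, $f^*$ and the sampled indices.*

*(ii) For the classifier (10), any $m\ge Ck^{2p+1}/r^{2p-1}$ suffices. No $m=o(k^{2p+1}/r^{2p-1})$ suffices for any procedure whose output lies in $\mathcal H_a$.*

**Remark.** At $\theta=1$, both numbers are of order $N^{2/(p+1)}$, which is below $N^{2p/(p^2-1)}$. For $\theta>1$, the Nyström classifier needs more support vectors than necessary, by the factor $(r/k)^p$. As an example, let $p=3$, where the count of Jin et al. (2011) is $N^{3/4}$. Both numbers equal $N^{1/2}$ at $\theta=1$. As $\theta$ approaches $6/5$, the exponent tends to $2/5$ for (9) and to $1/4$ for (10).

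## 5. Conclusion

We determined how many uniformly sampled columns are needed for a kernel matrix with a power law spectrum and $r$ incoherent leading eigenvectors. With $r=m$, the exponent $p-1$ improves to exactly $p^2/(p+1)$ for the Nyström method, and to exactly $2p^2/(2p+1)$ for arbitrary column methods. The same two thresholds govern the number of support vectors in least squares classification.

Two questions remain. For $1<p<2$, our example can have large diagonal entries, and we have not determined the optimal rates under the additional constraint $K_{ii}\le1$. Our upper bounds for classification are proved for the square loss on a fixed design, and we have not extended them to other losses or to random designs.

## Appendix

### Proof of Corollary 3

Let $k_0=\min\{m/\ln m,\ (mr^{q-1})^{1/(q+1)}\}$. The claimed error is of order $Nk_0^{-p}$. For a small constant $c'$, the choice $k=\lfloor c'k_0\rfloor$ meets the condition of Theorem 2 with sample size $\lfloor m/2\rfloor$. For a large constant $C'$, the choice $k=\lceil C'k_0\rceil$ meets the condition of Theorem 1. When $m$ is large, both choices lie in $[2,m]$, so $k\le r$ and $4kr\le N$. ∎

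### Proof of Lemma 8

We use the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7). Let $X_t$ be independent, centered, symmetric matrices with $\|X_t\|_2\le\tau$ and $\sum_t\mathrm EX_t^2\preceq\Sigma$. For $x\ge\|\Sigma\|_2^{1/2}+\tau/3$,
$$\Pr\Big(\Big\|\sum_tX_t\Big\|_2\ge x\Big)\le\frac{8\operatorname{tr}\Sigma}{\|\Sigma\|_2}\exp\left(-\frac{x^2/2}{\|\Sigma\|_2+\tau x/3}\right).$$

Since the first $r$ eigenvectors are incoherent,
$$P_{ii}\le\frac{\mu^2}{N}\sum_{j\ge1}\min\{1,(k/j)^p\}\le\frac{\beta^2k}{4N}.$$
So the rows $a_t^\top$ of $\Pi P^{1/2}$ satisfy $\|a_t\|_2^2\le\tau:=\beta^2\alpha^2/4$. The matrices $X_t=a_ta_t^\top-P/m$ are centered, have norm at most $\tau$, and satisfy $\sum_t\mathrm EX_t^2\preceq\tau P$.

Take $\Sigma=\tau(P+v_1v_1^\top)$. Then $\tau\le\|\Sigma\|_2\le2\tau$ and $\operatorname{tr}\Sigma\le Ck\tau$. For $m\ge Ck\ln k$, the inequality with $x=1/2$ shows that
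$$B=I+P^{1/2}(\Pi^\top\Pi-I)P^{1/2}$$
satisfies $\|B-I\|_2\le1/2$ with probability at least $0.99$. On this event, $\|B^{-1}\|_2\le2$ and $\|\Pi P^{1/2}\|_2^2\le3/2$.

Set $W=\Pi P^{1/2}B^{-1}P^{1/2}$. Then $\|W\|_2\le3\le\beta$, and each row of $W$ has norm at most $2\sqrt\tau=\beta\alpha$. Hence $W\in\mathcal Z$. Moreover,
$$P^{1/2}R=P^{1/2}-(B-I+P)B^{-1}P^{1/2}=(I-P)B^{-1}P^{1/2}.$$
Using $H^{1/2}=(H+\eta I)^{1/2}P^{1/2}$ and $I-P=\eta(H+\eta I)^{-1}$, we get
$$H^{1/2}R=\eta(H+\eta I)^{-1/2}B^{-1}P^{1/2}.$$
This matrix has norm at most $2\sqrt\eta$. Multiplying it by $H^{1/2}$ on the left gives the formula for $HR$. ∎

### Proof of Lemma 9

Let $\sigma=\max_{v\in\mathcal V}\|Xv\|_2$. The claim is trivial if $\sigma=0$. Otherwise, define
$$h(x)=\max_{|a|\le\alpha}\left(ax-\sigma a^2/2\right).$$
This function is $\alpha$-Lipschitz and satisfies $0\le h(x)\le x^2/(2\sigma)$. For $w\in\mathcal W$ and $z\in\mathbb R^m$, we have $w^\top z\le\sigma/2+\sum_th(z_t)$. For each fixed $v\in\mathcal V$,
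$$\mathrm E\sum_th\big((\Pi Xv)_t\big)\le\frac{\|Xv\|_2^2}{2\sigma}\le\frac\sigma2 .$$

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Section 4.2) states that $\mathrm E\sup_z\sum_t\varepsilon_th(z_t)\le\alpha\,\mathrm E\sup_z\sum_t\varepsilon_tz_t$ over any bounded set of vectors $z$. Symmetrization followed by contraction gives
$$\mathrm E\max_{v\in\mathcal V}\sum_th\big((\Pi Xv)_t\big)\le\frac\sigma2+2\alpha\,\mathrm E\|X^\top\Pi^\top\varepsilon\|_2 .$$
Finally, $\mathrm E\|X^\top\Pi^\top\varepsilon\|_2^2=\mathrm E\|\Pi X\|_F^2=\|X\|_F^2$. ∎

### Proof of Theorem 10

We identify a function with its vector of values at $x_1,\dots,x_N$. Then $f^*=K^{1/2}g$ with $\|g\|_2\le1$. The noise $\xi=y-f^*$ has independent, centered coordinates of variance at most $1$. We have $\eta=Nk^{-p}=\Theta(k)$, so the target is $\mathrm E_y\|f-f^*\|_2^2=O(k)$. Since $\theta<2p/(2p-1)$, both thresholds in the theorem exceed $k$ by a power of $k$. In particular, they dominate $k\ln k$.

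Problem (9) is ridge regression on features with Gram matrix $\widetilde K$. With $\gamma=N\lambda/2$, its solution is $f=\widetilde K(\widetilde K+\gamma I)^{-1}y$, and
$$\mathrm E_y\|f-f^*\|_2^2=\|\gamma(\widetilde K+\gamma I)^{-1}f^*\|_2^2+\mathrm E_y\|\widetilde K(\widetilde K+\gamma I)^{-1}\xi\|_2^2 .\tag{11}$$
The case $\gamma=0$ is understood as a limit.

*Upper bound in (i).* Take $\gamma=\eta$. By Theorem 2(i), $K\preceq\widetilde K+C\eta I$ with probability at least $0.9$. The first term of (11) is then at most
$$\max_{x\ge0}\frac{\eta^2(x+C\eta)}{(x+\eta)^2}=O(\eta).$$
Since $\widetilde K\preceq K$, the second term is at most $\sum_j\min\{1,\lambda_j/\eta\}^2=O(k)$.

*Upper bound in (ii).* Problem (10) minimizes $\|y-f\|_2^2$ over
$$\mathcal F=\{K\Pi^\top w:\ w\in\beta\eta^{-1/2}\mathcal W\}.$$
Let $Q$ be the projection onto $v_1,\dots,v_k$. We have $\mathrm E\|\Pi K(I-Q)\|_F^2=\sum_{j>k}\lambda_j^2\le\eta^2k$. By Lemmas 8 and 9 and Markov's inequality, with probability at least $0.9$,
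$$\|KR\|_2\le2\eta+\|T\|_2+\beta|\Pi T|_{\mathcal W}\le C\eta,\qquad \|\Pi K(I-Q)\|_F\le C\eta\sqrt k .$$

Put $u_0=\sum_{j:\lambda_j\ge\eta}\lambda_j^{-1/2}(v_j^\top g)v_j$. Then $\|u_0\|_2\le\eta^{-1/2}$ and $\|f^*-Ku_0\|_2\le\sqrt\eta$. Hence $f_0=K\Pi^\top Wu_0$ lies in $\mathcal F$, and
$$\|f_0-f^*\|_2\le\sqrt\eta+\|KRu_0\|_2\le C\sqrt\eta .$$
The minimizer $f$ satisfies $\|f-f^*\|_2^2\le\|f_0-f^*\|_2^2+2\xi^\top(f-f_0)$. Splitting $\xi=Q\xi+(I-Q)\xi$ gives
$$\xi^\top(f-f_0)\le\|Q\xi\|_2\|f-f_0\|_2+2\beta\eta^{-1/2}\|\Pi K(I-Q)\xi\|_2 .$$
By the triangle inequality and Young's inequality,
$$\|f-f^*\|_2^2\le4\|f_0-f^*\|_2^2+6\|Q\xi\|_2^2+8\beta\eta^{-1/2}\|\Pi K(I-Q)\xi\|_2 .$$
The expectation of the right side over the labels is $O(\eta+k+\sqrt{\eta k})=O(k)$.

*Lower bound in (ii).* Fix an arbitrary $a\ge2$. Use the example of Section 3.1 with powers of two $s\in[r,2r)$ and $b\in(k/(2a),k/a]$, and with any admissible $b'$. Since $kr=O(k^{7/3})=o(N)$, condition (3) holds for large $N$. Let $f^*=\sqrt{\nu_b}\,u=K^{1/2}u$. This function has unit norm in $\mathcal H_\kappa$, and its values lie in $[0,1]$.

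If $m=o(k^{2p+1}/r^{2p-1})$, then $m\le bs/(725\rho^2)$ for large $N$. By Proposition 7(b), with probability at least $0.9$, every $f\in\mathcal H_a$ vanishes on half of the planted block. On this event,
$$\|f-f^*\|_2^2\ge\nu_b/2\ge\tfrac12(a/4)^p\eta .\tag{12}$$
Since $a$ is arbitrary, no constant $C_0$ works.

*Lower bound in (i).* For $\theta=1$, this follows from (ii). Let $\theta>1$ and $m=o(k^{p+1}/r^{p-1})$. Use the same $a$, $b$, $s$ and $f^*$, and choose a power of two $b'\in[ak,2ak)$. For large $N$, we have $b'\le s$.

If $m\le bs/(725\rho^2)$, then (12) applies. Otherwise, $m/b'$ grows as a power of $k$. Each block of $G_{b'}$ is then missed with probability $o(1)$, so with probability at least $0.9$ at least half of these blocks are hit. The Nyström approximation is exact on each block that is hit.

We also have $\rho\to\infty$ and $\rho m/(bs)\to0$, while $\nu_{b'}/\nu_b\ge(4a^2)^{-p}$. By Proposition 7(a), for large $N$ and with probability at least $0.9$, the restriction of $\widetilde K$ to the planted block has norm at most $\nu_{b'}$.

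Both events hold together with probability at least $0.8$. On their intersection, consider any $\gamma$.

- If $\gamma\ge\nu_{b'}$, the first term of (11) is at least $\|f^*\|_2^2/4=\nu_b/4$.
- If $\gamma<\nu_{b'}$, each block of $G_{b'}$ that is hit contributes at least $1/4$ to the second term of (11), because its labels have variance $1$. That term is then at least $b'/8$.

Thus, simultaneously for all $\gamma$,
$$\mathrm E_y\|f-f^*\|_2^2\ge\min\left\{\tfrac14(a/4)^p\eta,\ ak/8\right\}.$$
Since $a$ is arbitrary, no constant $C_0$ works. ∎
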